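\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\usepackage[ruled]{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{Profit and Welfare in a Federation of Identical Clouds:
A Short Proof from Individual Rationality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the cloud federation of Li, Wu, Li and Lau, selfish clouds trade
virtual machines (VMs) in a repeated double auction and compute their
bids from queue lengths. The analysis of this system ends in a welfare
theorem: when the clouds are identical and their number grows, their
total profit is within $B/V$ of the offline optimal social welfare,
where $V$ is a control parameter and $B$ is explicit. The original proof
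uses a benchmark algorithm, a Markov chain and order statistics. We give
a short proof that needs none of them. Common prices show that identical
clouds gain nothing from pooling in the long run, and individual
rationality shows that none of them loses by trading. The bound follows
for every number of clouds and every individually rational auction,
provided that the inputs are independent over time and a rate condition
holds (for example, the virtual queue rates do not exceed the mean
arrival rates). For sufficiently many clouds, which is the original
statement, a count of costs removes both provisos. The same lemmas give
the companion theorem on individual profit in truthful auctions, under
the rate condition and with i.i.d.\ inputs and rival bids. Two examples
show that this second theorem is false as originally stated.
\end{abstract}

\section{Introduction}

A federation lets a cloud run its jobs wherever capacity is idle or
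electricity is cheap. Each member, however, looks after its own profit
and knows neither its future demand nor its future costs. Li
\emph{et al.}~\cite{li} address both difficulties with one online
algorithm, in which a cloud turns its backlogs into bids for a double
auction and then schedules jobs on the VMs it holds. Their optimality
claim has two halves. Each cloud comes within $B_i/V$ of its own offline
optimum \cite[Theorem~6]{li}. In a large homogeneous federation, the
clouds together come within $B/V$ of the optimal social welfare
\cite[Theorem~8]{li}.\footnote{Theorem numbers and all comments on
\cite{li} refer to the arXiv version. We have not examined the text of
the later journal version.}

The second half is the difficult one. Its proof analyzes a centralized
benchmark, recasts the benchmark as an idealized auction, and bounds the
value of the trades that the real auction misses. For that bound it
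treats the queues as an ergodic Markov chain, assumes that bids have
positive continuous densities, and estimates the gaps between their
order statistics. How much of this does the theorem need?

In this paper, we show that the missed trades never have to be examined.
Credit every job to the cloud that runs it, at a price common to all
clouds. A schedule of the federation then splits into $F$ schedules of
isolated clouds, so the optimal welfare is at most $F$ times the dual
value of one isolated cloud. Individual rationality lets every cloud
earn that value, up to $B_i/V$. Our contributions are as follows.

\emph{First}, we prove the welfare theorem (Theorem~\ref{thm:welfare}).
For homogeneous clouds with inputs independent over time, under a rate
condition that the proof in \cite{li} also uses, the bound holds for
every $F$ and every individually rational auction. Truthfulness and
densities are not needed. Without independence and the rate condition,
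the bound still holds for all large $F$, as stated in \cite{li}.

\emph{Second}, we obtain the individual profit theorem in a few more
lines (Theorem~\ref{thm:profit}), for truthful auctions with i.i.d.\
inputs and rival bids, under the rate condition. This is narrower than
the printed statement, which is false: we give counterexamples without
the rate condition and without independence.

\emph{Third}, when the virtual queue rates are at most the mean arrival
rates, we give two extensions. One covers rivals who react to a cloud's
bids, for homogeneous clouds with independent inputs in an individually
rational, budget-balanced auction. The other covers stationary ergodic
inputs, with a gap that vanishes as $V$ grows.

Sec.~\ref{sec:related} reviews earlier work. Sec.~\ref{sec:model} and
Sec.~\ref{sec:alg} recall the model and the algorithm.
Sec.~\ref{sec:analysis} states the results, Sec.~\ref{sec:examples}
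gives the counterexamples, and Sec.~\ref{sec:conclusion} concludes. The
appendices contain the proofs.

\section{Related Work}\label{sec:related}

\subsection{Lyapunov Optimization and Duality}

The standard drift-plus-penalty analysis \cite{neely}, followed in
\cite{li}, compares the algorithm with an optimal stationary randomized
policy, whose existence is a separate theorem. Neely
\emph{et al.}~\cite{ntd} apply it to delay-aware virtual queues. Their
$B/V$ bound assumes i.i.d.\ inputs and an upper limit on the virtual
queue rate, and our rate condition plays the same role. Huang and
Neely~\cite{hn} compare the algorithm with the dual function, and handle
correlated inputs by freezing the queues over a block of slots. Balseiro
\emph{et al.}~\cite{blm} use weak duality against a clairvoyant optimum
in online allocation.

We borrow these ideas. Lemma~\ref{lem:drift} is the usual drift
estimate, and Theorem~\ref{thm:profit} and
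Proposition~\ref{prop:ergodic} adapt the arguments of \cite{hn,blm}. We
claim no new technique for them.

\subsection{Welfare of Trading Mechanisms}

The order statistics used in \cite{li} come from the analysis of
multi-unit double auctions by Huang \emph{et al.}~\cite{hss}. Gaitonde
\emph{et al.}~\cite{gllls} bound the welfare of budget pacing without
proving that the bids converge. Balseiro and Gur~\cite{bg} show that
pacing is an approximate equilibrium in large markets. Closest to our
argument, Banerjee \emph{et al.}~\cite{bft} observe that for symmetric
agents a guarantee for each agent yields a welfare guarantee, in their
case a factor $1/2$ in a market without money. Dividing a joint optimum
by common dual prices is also the idea behind Owen's theorem on linear
production games~\cite{owen}.

Our addition is that this route loses nothing in the federation of
\cite{li}. The guarantees that the clouds have in isolation already add
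up to the claimed bound, with the same constant.

\section{System Model and Auction Framework}\label{sec:model}

\subsection{Federation of Clouds}

\noindent\textbf{Service demands}: There are $F$ clouds, $S$ job types
and $M$ VM types, each VM type being used by some job type. A type-$s$
job takes $g_s$ VMs of type $m_s$ for one slot, and must be served or
dropped within $d_s$ slots. Cloud $i$ owns $N_i^m$ servers with $C_i^m$
type-$m$ VMs each. Put $L_i^m=C_i^mN_i^m$.

In slot $t$, cloud $i$ receives $r_i^s(t)\in[0,R_i^s]$ jobs at price
$p_i^s(t)$. It pays $\beta_i(t)\in[0,\beta_i^{\max}]$ per active server
and $\xi_i^s\ge0$ per dropped job. Its \emph{input} is
$\zeta_i(t)=(r_i(t),p_i(t),\beta_i(t))$. Inputs are bounded and
stationary. A symbol without the index $s$ denotes a vector over job
types, and we often omit $t$.

\noindent\textbf{Job scheduling and server provisioning}: Cloud $i$ runs
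$\mu_{ij}^s\ge0$ jobs at cloud $j$, drops $D_i^s$ jobs and activates
$n_i^m$ servers. For all $j,m,s$,
\begin{equation}\label{eq:cap}
\begin{gathered}
\sum_i\sum_{s:m_s=m}g_s\mu_{ij}^s\le C_j^mn_j^m,\\
n_j^m\le N_j^m,\qquad 0\le D_j^s\le D_j^{s(\max)}.
\end{gathered}
\end{equation}
As in the formulas of \cite{li}, quantities are divisible, and the
scheduled amounts may exceed the backlog. The scheduled departures are
$x_i^s=\sum_j\mu_{ij}^s+D_i^s$. With $K_s=\sum_jL_j^{m_s}/g_s$, we have
$\sum_j\mu_{ij}^s\le K_s$.

\noindent\textbf{Queues}: The job queue and the virtual queue start at
zero and obey
\begin{align*}
Q_i^s(t+1)&=[Q_i^s(t)-x_i^s]^++r_i^s,\\
Z_i^s(t+1)&=\begin{cases}
[Z_i^s(t)+\epsilon_s-x_i^s]^+&\text{if }Q_i^s(t)>0,\\
[Z_i^s(t)-D_i^s-K_s]^+&\text{otherwise,}\end{cases}
\end{align*}
where $\epsilon_s>0$ is the virtual queue rate. We keep the assumption
$D_i^{s(\max)}\ge\max\{R_i^s,\epsilon_s\}$ under which \cite{li}
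guarantees the deadlines.

\subsection{Inter-cloud VM Trading}

Each cloud submits a buy-bid and a sell-bid for every VM type. As a
result it buys $\gamma_i^m$ VMs for its own jobs, sells
$\eta_i^m\le L_i^m$ VMs, and receives a net payment $P_i$ for these
trades. The rules are measurable, and bounded bids lead to bounded
payments. A cloud that values a bought VM at $b^m$ and a sold VM at
$a^m$ has \emph{surplus}
\[
u_i=P_i+\sum_m(b^m\gamma_i^m-a^m\eta_i^m).
\]

The auction is \emph{individually rational} if each trade is priced at
most at the buyer's bid for the buyer, and at least at the seller's bid
for the seller. A cloud that bids its values then has $u_i\ge0$. The
auction is \emph{truthful} if bidding these values, at full quantities,
maximizes $u_i$ whatever the others bid. It is \emph{budget balanced} if
$\sum_iP_i\le0$.

In the auction of \cite{li}, the highest buyer wins and pays the second
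highest buy-bid per VM. The sell-bids not exceeding that price are
sorted in increasing order. The last one sets the sellers' price, and
those before it sell their whole capacity. This auction is clearly
individually rational and budget balanced.

\subsection{Individual Profit and Social Welfare}

The profit of cloud $i$ in one slot is
\[
f_i=p_i\cdot r_i-\beta_i\sum_mn_i^m-\xi_i\cdot D_i+P_i,
\]
and the social welfare is $\sum_i(f_i-P_i)$. Write $\overline{y}$ and
$\underline{y}$ for the upper and lower limits of
$\frac1T\sum_{t<T}\E y(t)$.

The algorithm achieves $\Omega_i=\underline{f_i}$ and
$\Pi=\underline{\sum_if_i}\ge\sum_i\Omega_i$. Thus $\Pi$ does not count
money kept by the auctioneer. The offline optimum $\Omega_i^*$ is the
supremum of $\overline{f_i}$ over all bids and schedules of cloud $i$,
with the other clouds' bids held fixed. The offline optimum $\Pi^*$ is
the supremum of the upper time-averaged welfare over all schedules of
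the federation. Offline schedules know the whole future, and must
satisfy (\ref{eq:cap}) and the deadlines.

\noindent\textbf{Rate condition}: A schedule \emph{keeps pace} at cloud
$i$ if
\begin{equation}\label{eq:pace}
\underline{x_i^s}\ge\max\{\E r_i^s,\epsilon_s\}\quad\text{for all }s.
\end{equation}
The \emph{rate condition} for $\Omega_i^*$ (for $\Pi^*$) says that the
supremum is unchanged if we admit only schedules that keep pace at cloud
$i$ (at every cloud).

Meeting the deadlines bounds the backlog, and a bounded backlog gives
$\underline{x_i^s}\ge\E r_i^s$. So the rate condition is automatic when
$\epsilon_s\le\E r_i^s$ for all $i,s$. The proofs in \cite{li} use it
when they assert that an optimal policy serves or drops jobs at rate at
least $\epsilon_s$.

\section{The Dynamic Algorithm}\label{sec:alg}

\subsection{The One-shot Score}

Given multipliers $\lambda=(q,z)\in\mathbb{R}_+^{2S}$, the \emph{score}
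of cloud $i$ in a slot is
\[
\sigma_i=f_i+q\cdot(x_i-r_i)+z\cdot(x_i-\epsilon).
\]
Put $w=q+z$, and define
\begin{equation}\label{eq:values}
b^m=\max_{s:m_s=m}\frac{w^s}{g_s},\quad
c^m=\frac{\beta_i}{C_i^m},\quad
a^m=\max\{b^m,c^m\}.
\end{equation}
Let $H_i(\lambda,\zeta_i)$ be the largest score that cloud $i$ can
obtain in one slot without trading, subject only to (\ref{eq:cap}).

\subsection{Bidding, Scheduling and Dropping}

Alg.~\ref{alg} is the algorithm of \cite{li} in this notation. It uses
the multipliers $\lambda_i(t)=(Q_i(t),Z_i(t))/V$, where $V>0$.

\begin{algorithm}[h]
\caption{Cloud $i$ in slot $t$, with $\lambda=\lambda_i(t)$}\label{alg}
\begin{enumerate}
\item Bid $b^m$ to buy and $a^m$ to sell, at full quantities.
\item Give all purchased type-$m$ VMs to a job type attaining $b^m$. If
$b^m>c^m$, give it all unsold type-$m$ VMs too. Activate just enough
servers for the VMs used or sold.
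\item Drop $D_i^{s(\max)}$ jobs if $w^s>\xi_i^s$, and none otherwise.
Update the queues.
\end{enumerate}
\end{algorithm}

A queue longer than $V\xi_i^s$ triggers a drop at least as large as one
slot's arrivals. By induction on $t$,
\begin{equation}\label{eq:bounded}
Q_i^s(t)\le V\xi_i^s+R_i^s,\qquad Z_i^s(t)\le V\xi_i^s+\epsilon_s.
\end{equation}

\section{Performance Analysis}\label{sec:analysis}

The constants are those of \cite{li}, namely $B=\sum_iB_i$ and
\[
B_i=\sum_s\Big[(K_s+D_i^{s(\max)})^2
+\tfrac12(R_i^s)^2+\tfrac12\epsilon_s^2\Big].
\]

\subsection{Properties of the Score}

\begin{lemma}[One Slot]\label{lem:slot}
Fix $\lambda\ge0$, an input and an auction outcome. The largest score
available to cloud $i$ is $H_i(\lambda,\zeta_i)+u_i$, where $u_i$ is
computed with the values (\ref{eq:values}). Steps 2 and 3 of
Alg.~\ref{alg} attain it.
\end{lemma}

\begin{lemma}[From Score to Profit]\label{lem:drift}
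Let $\sigma_i(t)$ be the score of Alg.~\ref{alg} at its own multipliers
$\lambda_i(t)$. Whatever the other clouds do,
$\Omega_i\ge\underline{\sigma_i}-B_i/V$.
\end{lemma}

The first lemma counts what each VM contributes, and the second
telescopes the squared queue lengths. Both are proved in
Appendix~\ref{app:lemmas}.

\subsection{Optimality of Individual Profit and Social Welfare}

\begin{theorem}[Individual Profit]\label{thm:profit}
Let $\psi_i(t)$ consist of $\zeta_i(t)$ and the other clouds' bids in
slot $t$. Suppose that the auction is truthful, that $\psi_i(t)$ is an
exogenous bounded i.i.d.\ sequence, and that the rate condition holds
for $\Omega_i^*$. Then Alg.~\ref{alg} achieves
\[
\Omega_i\ge\Omega_i^*-B_i/V.
\]
\end{theorem}

The proof is weak duality applied to the best score over all bids. It is
given in Appendix~\ref{app:profit}.

Call the clouds \emph{homogeneous} if they have the same parameters and
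the inputs $\zeta_i(t)$ have the same law for all $i$. Inputs of
different clouds may be correlated.

\begin{theorem}[Social Welfare]\label{thm:welfare}
Let homogeneous clouds run Alg.~\ref{alg} in any individually rational
auction.
\begin{enumerate}
\item[(a)] Suppose that the vectors $(\zeta_1(t),\dots,\zeta_F(t))$ are
independent over $t$ and that the rate condition holds for $\Pi^*$. Then
for every $F\ge1$ and $V>0$, each cloud earns
$\Omega_i\ge\Pi^*/F-B_i/V$. Hence
\begin{equation}\label{eq:main}
\Pi\ge\Pi^*-B/V.
\end{equation}
\item[(b)] Without these two assumptions, (\ref{eq:main}) holds for all
$F\ge F_0$, where $F_0$ depends only on $V$ and the parameters of one
cloud.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:welfare}. Part (b) contains Theorem~8
of \cite{li} as printed. It needs only equal capacities, with the other
parameters bounded uniformly in $F$. It holds for a weak reason: $B$
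grows like $F^3$, while costs grow like $F$. The substance is in part
(a), where $F$ may stay fixed while $V$ grows.

Part (a) applies even to an auction that never trades. Under its
assumptions, trading can therefore raise the total profit by at most
$B/V$.

\subsection{Reactive Rivals and Ergodic Inputs}

Rivals that run Alg.~\ref{alg} bid from their queues, so
Theorem~\ref{thm:profit} does not cover them. The proof of
Theorem~\ref{thm:welfare} gives a substitute, with $B$ in place of $B_i$.

\begin{corollary}[Reactive Rivals]\label{cor:nash}
Let the clouds be homogeneous, with inputs independent over clouds and
slots, and let $\epsilon_s\le\E r_i^s$ for all $s$. Let the auction be
individually rational and budget balanced. Suppose that all clouds
except $i$ run Alg.~\ref{alg}. Cloud $i$ may use any strategy that meets
its deadlines, knowing its own entire input sequence but not the future
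inputs of the others. Then $\overline{f_i}\le\Omega_i+B/V$, where
$\Omega_i$ is its profit when it too runs Alg.~\ref{alg}.
\end{corollary}

\begin{proposition}[Ergodic Inputs]\label{prop:ergodic}
Let $\epsilon_s\le\E r_i^s$ for all $i,s$. In Theorem~\ref{thm:profit}
and Theorem~\ref{thm:welfare}(a), replace independence over slots by
stationarity and ergodicity. Keep the law of the process and all
parameters other than $V$ and the deadlines fixed. Then both conclusions
hold with $B_i/V$ replaced by a quantity that tends to zero as
$V\to\infty$.
\end{proposition}

Both statements are proved in Appendix~\ref{app:ext}.

\section{Evaluation of the Assumptions}\label{sec:examples}

The first two examples have $F=S=M=g_1=1$, two servers with one VM each,
one arrival per slot and penalty $\xi=2$. The empty auction has all
three properties of Sec.~\ref{sec:model}. The deadline is
$d=(2V\xi+R+\epsilon)/\epsilon$, as prescribed in \cite[Theorem~5]{li}.
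Each example contradicts \cite[Theorem~6]{li} as printed. Since $F=1$,
they also show that neither assumption of Theorem~\ref{thm:welfare}(a)
can simply be deleted.

\subsection{The Rate Condition}

Take $\beta\equiv1$ and $\epsilon=D^{(\max)}=2$, so that $B_1=18.5$.
Serving each job in the next slot costs $1$ per slot. Under
Alg.~\ref{alg}, $Q(t)\ge1$ for $t\ge1$, and hence
$Z(t+1)\ge Z(t)+2-x(t)$. Since $Z$ is bounded, $\underline{x}\ge2$. Each
scheduled departure costs at least $1$. The gap is therefore at least
$1$, which exceeds $B_1/V$ for $V\ge19$.

Switching off idle servers is not a general remedy. Let the cloud own no
servers and lease the two VMs at a posted price of $1$. The sum $Q+Z$
grows only when it is at most $V$, and then by at most $3$. For $V\ge3$
no job is dropped, so the whole cost of $2$ per slot is rent.

\subsection{Independence over Time}

Take $\epsilon=D^{(\max)}=1$ and an integer $V$, so that $B_1=10$ and
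$d=4V+2$. Let $\beta$ equal $2$ for $4V$ slots and then $1$ for $4V$
slots, periodically, with a uniformly random phase. This input is
stationary and ergodic, and the rate condition holds.

An offline schedule serves two jobs in each cheap slot. Its delay is at
most $4V+1$ and its average cost is $1$. Under Alg.~\ref{alg} the
backlog is at most $2V+1$. So at least $2V-1$ jobs leave during each
expensive stretch, at cost $2$ whether served or dropped. All other jobs
cost at least $1$. The gap is at least $(2V-1)/(8V)\ge1/8$, which
exceeds $B_1/V$ for $V>80$.

\subsection{Truthfulness}

It matters that Theorem~\ref{thm:welfare} and Corollary~\ref{cor:nash}
do not assume truthfulness, because a cloud's buy-bid can move its own
selling price in the auction of \cite{li}. In \cite[Table~IV]{li}, the
buy-bids are $(10,20,15,8)$ and the sell-bids are $(13,22,16,9)$. Cloud
4 sells at price $13$. If it raises its buy-bid to $17$, it still buys
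nothing, but now sells at price $16$. That auction is therefore not
truthful for clouds that bid on both sides.

\section{Conclusion}\label{sec:conclusion}

For homogeneous clouds with inputs independent over time, and under the
rate condition, the welfare bound of \cite{li} follows from individual
rationality and one common vector of prices. It then holds at every size
of the federation. The argument does not extend to heterogeneous clouds,
where trade can have lasting value. Bounding the part of that value that
a budget-balanced auction captures is a natural next problem.

\appendices

\section{Proof to Lemmas \ref{lem:slot} and \ref{lem:drift}}
\label{app:lemmas}

\noindent\textbf{Lemma \ref{lem:slot}}: We omit the index $i$. Apart
from the fixed amount $P+(p-q)\cdot r-z\cdot\epsilon$, the score is
\[
w\cdot x-\beta\sum_mn^m-\xi\cdot D.
\]
A purchased type-$m$ VM contributes at most $b^m$, a sold one at most
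$-c^m$, and an unsold one at most $[b^m-c^m]^+$. A dropped job
contributes $w^s-\xi^s$. Steps 2 and 3 maximize all these contributions
at once. Since $c^m+[b^m-c^m]^+=a^m$, the total for type $m$ is
\begin{multline*}
b^m\gamma^m-c^m\eta^m+(L^m-\eta^m)[b^m-c^m]^+\\
=L^m[b^m-c^m]^++(b^m\gamma^m-a^m\eta^m).
\end{multline*}
So the best score exceeds its value without trade by exactly $u$. \done

\medskip
\noindent\textbf{Lemma \ref{lem:drift}}: Fix a job type, and use primes
for the next slot. Since $x\le D+K_s$, both cases of the virtual queue
law give $Z'\le[Z+\epsilon-x]^+$. Squaring,
\begin{align*}
Q'^2-Q^2&\le x^2+r^2-2Q(x-r),\\
Z'^2-Z^2&\le x^2+\epsilon^2-2Z(x-\epsilon).
\end{align*}
Add these over all job types and all $t<T$. The left side is
nonnegative, because the queues start empty. Therefore
\[
0\le2TB_i-2V\sum_{t<T}\big(\sigma_i(t)-f_i(t)\big).
\]
Divide by $2VT$, take expectations and let $T\to\infty$. \done

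\section{Proof to Theorem \ref{thm:profit}}\label{app:profit}

Let $J(\lambda,\psi_i)$ be the score obtained by the three steps of
Alg.~\ref{alg} with multipliers $\lambda$. By Lemma~\ref{lem:slot} and
truthfulness, it is the largest score over all bids and decisions.

Fix $\lambda\ge0$ and an offline schedule that keeps pace. By
(\ref{eq:pace}), its upper average profit is at most its upper average
score at $\lambda$, which is at most $\E J(\lambda,\psi_i(0))$. The rate
condition gives
\begin{equation}\label{eq:dual}
\Omega_i^*\le\E J(\lambda,\psi_i(0))\quad\text{for every }\lambda\ge0.
\end{equation}
The algorithm scores $J(\lambda_i(t),\psi_i(t))$, and $\lambda_i(t)$ is
independent of $\psi_i(t)$. Conditioning on $\lambda_i(t)$ gives
$\E\sigma_i(t)\ge\Omega_i^*$. Apply Lemma~\ref{lem:drift}. \done

\section{Proof to Theorem \ref{thm:welfare}}\label{app:welfare}

\noindent\textbf{Part (a)}: All clouds have the same function $H$. Put
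\[
h=\inf_{\lambda\ge0}\E H(\lambda,\zeta_1(0)).
\]

\noindent\emph{Step 1: each cloud earns at least $h-B_i/V$.}
Individual rationality gives $u_i\ge0$, so by Lemma~\ref{lem:slot},
\begin{equation}\label{eq:ir}
\sigma_i(t)\ge H(\lambda_i(t),\zeta_i(t)).
\end{equation}
The multipliers $\lambda_i(t)$ are determined by earlier slots, so they
are independent of $\zeta_i(t)$. Hence $\E\sigma_i(t)\ge h$, and
Lemma~\ref{lem:drift} gives $\Omega_i\ge h-B_i/V$.

\smallskip
\noindent\emph{Step 2: a schedule that keeps pace at every cloud has
upper average welfare at most $Fh$.}
Fix one $\lambda=(q,z)\ge0$ for all clouds. In each slot, credit cloud
$j$ with the jobs that it hosts and the jobs that it drops:
\[
y_j^s=\sum_i\mu_{ij}^s+D_j^s.
\]
By (\ref{eq:cap}), cloud $j$ could schedule the departures $y_j$ without
trading, using the same servers and the same drops. The definition of
$H$ gives
\[
f_j-P_j+q\cdot(y_j-r_j)+z\cdot(y_j-\epsilon)\le H(\lambda,\zeta_j).
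\]
Sum over $j$. Since $\sum_jy_j=\sum_jx_j$, the left side is the welfare
plus
\[
\sum_j\big[q\cdot(x_j-r_j)+z\cdot(x_j-\epsilon)\big].
\]
By (\ref{eq:pace}), this last sum has nonnegative lower time average.
The upper average welfare is thus at most $F\,\E H(\lambda,\zeta_1(0))$.
Now take the infimum over $\lambda$.

\smallskip
By Step 2 and the rate condition, $h\ge\Pi^*/F$. Step 1 then gives
$\Omega_i\ge\Pi^*/F-B_i/V$, and summing over $i$ gives (\ref{eq:main}).
\done

\medskip
\noindent\textbf{Part (b)}: Let $\Phi$ be the time-averaged total
revenue from customers. It does not depend on the schedule, and
$\Pi^*\le\Phi$. By (\ref{eq:bounded}), every buy-bid is at most
\[
b_{\max}=\max_s\frac{2\xi^s+(R^s+\epsilon_s)/V}{g_s}.
\]
By individual rationality, a traded VM costs its buyer at most
$b_{\max}$, and its seller receives a nonnegative amount. The clouds
together thus spend at most $F\kappa$ per slot, where
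\[
\kappa=\sum_m(\beta^{\max}N^m+b_{\max}L^m)+\sum_s\xi^sD^{s(\max)}.
\]
If these parameters vary between clouds, use upper bounds for them. It
follows that $\Pi^*-\Pi\le F\kappa$. On the other hand,
\[
B\ge F\sum_sK_s^2=F^3\nu,\qquad \nu=\sum_s(L^{m_s}/g_s)^2,
\]
and $\nu>0$ because the clouds own servers. So (\ref{eq:main}) holds for
all $F\ge F_0=\sqrt{V\kappa/\nu}$. \done

\section{Proof to Corollary \ref{cor:nash} and Proposition
\ref{prop:ergodic}}\label{app:ext}

\noindent\textbf{Corollary \ref{cor:nash}}: Let cloud $i$ deviate. For
$j\ne i$, the multipliers $\lambda_j(t)$ are still independent of
$\zeta_j(t)$. Step 1 above gives $\underline{f_j}\ge h-B_1/V$. All
backlogs are bounded and $\epsilon_s\le\E r_j^s$, so the joint schedule
keeps pace. Step 2 and budget balance give $\overline{\sum_jf_j}\le Fh$.
Subtracting,
\[
\overline{f_i}\le h+(F-1)B_1/V.
\]
Without the deviation, Step 1 gives $\Omega_i\ge h-B_1/V$. Since
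$B=FB_1$, the claim follows. \done

\medskip
\noindent\textbf{Proposition \ref{prop:ergodic}}: Let $(G,\psi,A)$ stand
for $(J,\psi_i,\Omega_i^*)$ or for $(H,\zeta_i,\Pi^*/F)$. Independence
was not used in (\ref{eq:dual}), in (\ref{eq:ir}) or in Step 2. Hence
$\sigma_i(t)\ge G(\lambda_i(t),\psi(t))$, and
$\E G(\lambda,\psi(0))\ge A$ for every fixed $\lambda$.

For $V\ge1$, (\ref{eq:bounded}) keeps $\lambda_i(t)$ in a cube $W$ that
does not depend on $V$, and $\lambda_i(t)$ moves by $O(1/V)$ per slot.
The function $G$ is bounded for $\lambda\in W$. It is also uniformly
Lipschitz in $\lambda$, being a maximum of affine functions with bounded
slopes. The $L^1$ ergodic theorem, applied on finite nets of $W$, shows
that
\[
\delta_k=\E\max_{\lambda\in W}\Big|\frac1k\sum_{t<k}G(\lambda,\psi(t))
-\E G(\lambda,\psi(0))\Big|
\]
tends to zero as $k\to\infty$.

Divide time into blocks of $k$ slots, and replace $\lambda_i(t)$ by its
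value at the start of its block. This changes $G$ by $O(k/V)$ per slot.
By stationarity, the expected average score in each block is at least
$A-\delta_k-O(k/V)$. Lemma~\ref{lem:drift} gives
\[
\Omega_i\ge A-\delta_k-O(k/V)-B_i/V.
\]
Take $k=\lceil\sqrt V\,\rceil$. \done

\end{document}
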